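# Policy Space Identification in Few Rounds of Environment Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

A supervisor wants to find which of $d$ policy parameters an optimal agent controls. It may reconfigure the environment, let the agent re-optimize, and watch. We determine how the worst-case cost depends on the number $r$ of rounds in which the configurations are chosen. Suppose that the model is known, that the policy is linear and in the exponential family, and that adding any parameter to any policy space raises the optimal return by $1/\mathrm{poly}(d)$ in some polynomially conditioned configuration. Then $\mathrm{poly}(d)\,2^{d/r}$ demonstrations suffice, if computation is not counted.

Our main result is that the base 2 cannot be lowered, even when the supervisor may choose any initial state distribution. For every $\varepsilon\in(0,1)$, order $(2-\varepsilon)^{d/r}$ demonstrations are needed in a one-step problem with $O_\varepsilon(d)$ states, a quadratic reward and a Gaussian policy. In a second example, with a finite configuration space, $2^{d/r}/8$ configurations are needed even if the agent's parameters are observed exactly, whereas $d$ sequential ones suffice. Under these assumptions, order $d/\log d$ rounds are therefore necessary and sufficient, in the worst case, for identification at polynomial cost.

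## 1 Introduction

In reinforcement learning, the behavior of an optimal agent depends on its task and on its *policy space*, that is, on what it can sense, do and represent. A supervisor who tunes the environment for the agent, as in a Configurable Markov Decision Process (Conf-MDP; Metelli, Mutti, and Restelli 2018), therefore has reason to learn this space.

Metelli, Manneschi, and Restelli (2019) formalized the problem. The agent controls an unknown subset of $d$ parameters, and the others stay at zero. They gave two likelihood ratio rules for a fixed environment, a combinatorial one with $2^d$ tests and a simplified one with $d$ tests for identifiable policies. Since a controlled parameter may be useless in a given environment, they also proposed reconfiguring the environment a few times for each undetected parameter. This step is supported by a surrogate objective and by experiments. To our knowledge, its cost has not been bounded from above or below.

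Changing the environment is better understood when the unknown is the reward (Amin, Jiang, and Singh 2017; Kleine Buening, Villin, and Dimitrakakis 2024). Two suitable environments identify the reward of an entropy-regularized agent up to a constant (Cao, Cohen, and Szpruch 2021), and active selection has finite-sample guarantees (Villin et al. 2026). Jabbari et al. (2016) predict the choices of an optimizer with unknown linear constraints. The value of adaptivity has been studied for sparse estimation (Arias-Castro, Candès, and Davenport 2013) and for bandits (Agarwal et al. 2017). The closest separation we know is that of Pacchiano, Lee, and Brunskill (2024), who separate static from adaptive designs using a tree whose nodes are the available actions. Our main example has only $O(d)$ states, and the supervisor may mix them freely. Its difficulty comes from the way the agent re-optimizes.

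In this paper, we show that the combinatorial cost, which identifiability removes from testing, reappears in the choice of configurations. Under the assumptions of Section 2:

- Any $N$ candidate policy spaces can be told apart in $r$ rounds with $rdN^{1/r}$ configurations and polynomially many demonstrations from each.
- Order $(2-\varepsilon)^{d/r}$ demonstrations can be necessary when every initial distribution is allowed. An explicit variant covers agents that control few parameters.
- With a finite configuration space, $2^{d/r}/8$ configurations can be necessary, however long each is observed.

In particular, the simplified configuration procedure of Metelli, Manneschi, and Restelli (2019), run with datasets of polynomial size, needs at least order $d/\log d$ attempts per parameter in the worst case. A better surrogate objective would not change this.

Section 2 fixes the setting and Section 3 gives the identification rule. Sections 4 and 5 contain the lower bounds on demonstrations and on configurations. All proofs are in Appendix A.

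## 2 Preliminaries

**Configurable Markov Decision Processes.** A Conf-MDP is a family of MDPs, indexed by $\omega\in\Omega$, that differ in their transition model and initial distribution. Let $J_\omega(\theta)$ be the expected return of the policy $\pi_\theta$, $\theta\in\mathbb R^d$. For $I\subseteq[d]=\{1,\dots,d\}$, put
$$\Theta_I=\{\theta:\theta_i=0\text{ for all } i\notin I\},\qquad V_\omega(I)=\max_{\theta\in\Theta_I}J_\omega(\theta).$$
An agent controlling $I$ plays a maximizer $\theta(I,\omega)$, which we assume to exist. A *demonstration* is an independent pair $(s,a)$, with $s$ drawn from the discounted state distribution of this policy and $a$ from the policy.

**Rounds.** The supervisor knows the Conf-MDP, the policy class, and a family $\mathcal I$ of $N$ candidates that contains the agent's set $I^*$. Unless stated otherwise, all $2^d$ subsets are candidates. In each round the supervisor lists some configurations and the number of demonstrations it wants from each, using earlier rounds and private randomness. With *exact observations*, it receives $\theta(I^*,\omega)$ instead. It *succeeds* if it outputs $I^*$ with probability at least $3/4$ for every $I^*\in\mathcal I$. Costs are worst-case totals over all rounds.

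**Exponential Family.** Except in Proposition 3.3, the policies have the form
$$\pi_\theta(a|s)=\nu(a)\exp\{\theta^\top \mathbf t(s,a)-A(\theta,s)\},\qquad \nabla^2_\theta A(\theta,s)\preceq\sigma^2\,\mathrm{Id}.$$
The Hessian bound follows from the subgaussianity assumption of Metelli, Manneschi, and Restelli (2019).

**Assumption 2.1 (Revealability).** There are $\Delta,\lambda,L>0$ such that, for every $P\subset[d]$ and $j\notin P$, some configuration $\omega=\omega(P,j)$ satisfies:

1. $V_\omega(P\cup\{j\})-V_\omega(P)\ge\Delta$.
2. $\theta(I,\omega)$ is unique for every $I$.
3. On a cube centered at the origin that contains every $\theta(I,\omega)$, the return $J_\omega$ is $L$-Lipschitz for $\|\cdot\|_\infty$. On the same cube, the Fisher matrix satisfies $\mathbb E_s\nabla_\theta^2A(\theta,s)\succeq\lambda\,\mathrm{Id}$ under the state distribution of each $\theta(I,\omega)$.

A positive gap is necessary when optimal parameters are unique. Without it, the agents $P$ and $P\cup\{j\}$ behave identically in every configuration. We call a family of instances *regular* if $\sigma$, $L$, $1/\Delta$ and $1/\lambda$ are bounded by polynomials in $d$.

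**Least-Squares Conf-MDPs.** The examples of Sections 4 and 5 have finitely many states and discount factor zero, so a configuration is just an initial distribution. The action is $a\sim\mathcal N(\theta^\top\phi(s),1)$ and the reward is $-(a-y(s))^2$, with $|\phi_i|,|y|\le3$. The agent minimizes the loss
$$\mathcal E_\omega(\theta)=\mathbb E_{s\sim\omega}\big(\theta^\top\phi(s)-y(s)\big)^2$$
over $\Theta_{I^*}$, and all minimizers give the same law of demonstrations.

Here $\sigma=3\sqrt d$. If $\mathbb E_\omega\phi\phi^\top\succeq\lambda\,\mathrm{Id}$ with $\lambda\le1$, the minimizers are unique and have norm at most $3/\sqrt\lambda$, and we may take $L=72d^2/\sqrt\lambda$. So only $\Delta$ and $\lambda$ need to be checked.

## 3 Policy Space Identification in Rounds

### 3.1 Sequential Identification Rule

Suppose we know that the agent controls $P$, and we place it in $\omega(P,j)$. If it also controls $j$, it must use *some* parameter outside $P$, though not necessarily $j$. Whatever it does, the status of one parameter is settled.

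**Identification Rule 3.1.** Fix thresholds $\tau_1,\dots,\tau_d\ge0$, and start with $P=\emptyset$ and $U=[d]$. For $t=1,\dots,d$:

1. Let $j=\min U$ and observe $\theta=\theta(I^*,\omega(P,j))$.
2. If $|\theta_i|>\tau_t$ for some $i\in U$, move the smallest such $i$ from $U$ to $P$. Otherwise, delete $j$ from $U$.

Return $P$.

### 3.2 Batched Identification Rule

The rule is a decision tree. To run it in fewer rounds, we query in advance every node that many of the remaining candidates would reach.

**Theorem 3.1.** Assume items 1 and 2 of Assumption 2.1 and exact observations. Rule 3.1 with zero thresholds returns $I^*$ after $d$ configurations. For every $r$, a deterministic $r$-round supervisor finds $I^*$ with at most $rdN^{1/r}$ configurations.

With demonstrations, noise could send one candidate down many paths. We prevent this with random thresholds, a device from replicable learning (Impagliazzo et al. 2022).

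**Theorem 3.2.** Under Assumption 2.1, for every $r$, some $r$-round supervisor succeeds with at most $rdN^{1/r}$ configurations and
$$m=\Big\lceil\frac{\sigma^2+2048\,d^4L^2/\Delta^2}{\lambda}\,\log(8dN)\Big\rceil$$
demonstrations from each.

The rule relies on reading the parameters from the behavior. For general policy classes, even unlimited adaptivity does not suffice.

**Proposition 3.3.** For every $d\ge2$ there is a one-step Conf-MDP with a nonlinear, non-identifiable Gaussian policy class such that the following hold. The optimal returns of any two policy spaces differ by 1 in some configuration. Yet every successful supervisor needs at least $\frac34\binom d{\lceil d/2\rceil}-1$ configurations, however many rounds and demonstrations it uses.

## 4 Lower Bounds with a Freely Configurable Initial Distribution

Now let $\Omega$ contain every initial distribution. One might hope that a mixture of revealing configurations reveals all the parameters at once. For an agent whose parameter stays fixed, this is essentially true. By the theorem of Kiefer and Wolfowitz (1960), some distribution $\mu$ satisfies $\phi(s)\phi(s)^\top\preceq d\,\mathbb E_\mu\phi\phi^\top$ for all $s$. This $\mu$ retains at least a $1/d$ fraction of the largest achievable KL divergence between any two fixed parameters.

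For an agent that re-optimizes, the situation is very different.

**Theorem 4.1.** For every $\varepsilon\in(0,1)$ there are an integer $k$ and constants $c,C>0$ with the following property. For every $d$ divisible by $k+1$, there is a least-squares Conf-MDP with at most $Cd$ states, in which every initial distribution is allowed, such that:

- Assumption 2.1 holds with $\Delta\ge c\,d^{-2}$ and $\lambda\ge c\,d^{-7}$.
- For every $r$, every successful $r$-round supervisor needs at least $c\,(2-\varepsilon)^{d/r}$ demonstrations.

The next example is explicit and has absolute constants.

**Theorem 4.2.** Let $n\ge1$, $k\ge2$ and $d=n(k+1)$. There is a least-squares Conf-MDP with $2d$ states and $\phi_i,y\in\{0,\pm1\}$, in which every initial distribution is allowed, such that:

- Assumption 2.1 holds with $\Delta=1/(8d^2)$ and $\lambda=1/(256d^7)$.
- For a family of $N=k^n$ candidates, each of size $2n$, every successful $r$-round supervisor needs at least $N^{1/r}/(4k)$ demonstrations.

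Thus the factor $N^{1/r}$ of Theorem 3.2 is also unavoidable for agents that control few parameters.

### 4.1 Relays and Chains

Both examples pass a signal through a chain of blocks. A block transmits the signal intact when its weights are tuned to the parameters that the agent controls in it. No choice of weights transmits well on average over the agents.

**Definition 4.1 (Relay).** A *relay* with $k$ switches is a finite indexed family $R$ of linear forms $e(u,h,v)$ on $\mathbb R\times\mathbb R^k\times\mathbb R$, with coefficients in $[-1,1]$. It comes with a constant $K\ge1$ and, for each $T\subseteq[k]$, a subfamily $R_T$. The forms of $R_T$ vanish at $(1,\mathbf 1_T,1)$, and
$$\big\|(h,v)-u\,(\mathbf 1_T,1)\big\|_\infty\le K\sum_{e\in R_T}|e(u,h,v)|\quad\text{whenever }\operatorname{supp}h\subseteq T.\tag{1}$$

For positive weights $w$, minimize $\sum_e w_e\,e(1,h,v)^2$ over $v$ and over $h$ supported in $T$. The minimizer is unique by (1) with $u=0$. Its $v$-coordinate is the *gain* $g_T(w)$.

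Let $\mathcal T$ be a family of at least two subsets of $[k]$. The relay has *leakage* $\rho\le1$ on $\mathcal T$ if, for all positive $w$,
$$\max_{T\in\mathcal T}|g_T(w)|\le1,\qquad \frac1{|\mathcal T|}\sum_{T\in\mathcal T}g_T(w)^2\le\rho.\tag{2}$$

**Definition 4.2 (Chain).** The *chain* of $n$ copies of a relay has parameters $b_t\in\mathbb R$ and $h_t\in\mathbb R^k$ for $t\in[n]$, so $d=n(k+1)$. Put $u_0=1$ and $u_t=1-b_t$. Block $t$ consists of the following states:

| State | Residual $\theta^\top\phi(s)-y(s)$ |
|---|---|
| $(t,e)$, for $e\in R$ | $e(u_{t-1},h_t,u_t)$ |
| $(t,*)$ | $u_t$ |

The residuals are affine in $\theta$, so they define $\phi$ and $y$. There are $M=n(|R|+1)$ states, and $\Omega$ is the set of all distributions on them. For $X=(T_1,\dots,T_n)\in\mathcal T^n$, the candidate $I_X$ consists of all the $b_t$ and of the $h_{t,i}$ with $i\in T_t$.

**Lemma 4.1.** The chain satisfies Assumption 2.1 with $\Delta=1/(2K^2M^2)$ and $\lambda=1/(16d^3K^4M^4)$.

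**Lemma 4.2.** Suppose the relay has leakage $\rho$ on $\mathcal T$. Every $r$-round supervisor that succeeds on the candidates $I_X$ needs at least $\frac14\rho^{\,1-n/r}$ demonstrations. This holds even if it only has to output $T_n$.

It remains to build relays with small leakage.

**Lemma 4.3.** For $k\ge2$, the $2k+1$ forms
$$u-v-\textstyle\sum_{l}h_l,\qquad u-h_i,\qquad h_i-v\qquad(i\in[k])$$
are a relay with $K=1$ and leakage $1/k$ on the singletons.

**Lemma 4.4.** For every $k\ge2$, some relay has leakage $(k+2)2^{-k}$ on the family of all subsets of $[k]$.

### 4.2 Consequences for Per-Parameter Configuration

Algorithm 4 of Metelli, Manneschi, and Restelli (2019) makes $N_{\rm conf}$ configuration attempts for each undetected parameter. The attempts for one parameter use only the initial dataset and the data from earlier attempts for that parameter. We can therefore run all $d$ sequences in parallel and discard those the algorithm would have skipped. This simulates it in $N_{\rm conf}+1$ rounds, and Theorem 4.1 gives the following.

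**Corollary 4.1.** If that algorithm succeeds on the instance of Theorem 4.1 with datasets of $m$ demonstrations, then
$$m\,(1+dN_{\rm conf})\ge c\,(2-\varepsilon)^{d/(N_{\rm conf}+1)}.$$
The same holds for any other test and any other configuration objective computed from the same data.

## 5 Lower Bounds with Exact Observations

Each new configuration makes the agent learn again, so configurations may cost much more than demonstrations. The next example bounds their number directly. Unlike the chains, it restricts the configuration space and has exponentially many states.

**Theorem 5.1.** For every $d$ there is a least-squares Conf-MDP with $2^d$ configurations that satisfies Assumption 2.1 with $\Delta=3/(4d)$ and $\lambda=1/(4d^4)$. Even with exact observations:

- Every successful $r$-round supervisor needs at least $2^{d/r}/8$ configurations.
- Every successful deterministic supervisor needs at least $d$ configurations.

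Hence the bound $d$ of Theorem 3.1 is exact for deterministic supervisors. For $N=2^d$, the $r$-round bound is tight up to a factor $8rd$.

In this example a configuration is a guess of $I^*$, and the optimal policy discloses only the first position at which the guess is wrong. The construction uses the two ways of blocking a path in a graphical model, observing a non-collider and omitting a collider (Pearl 1988).

## 6 Discussion and Conclusions

For regular instances with a known model, the worst-case number of demonstrations in $r$ rounds is $2^{d/r}$ up to polynomial factors, by Theorems 3.2 and 5.1. Free control of the initial distribution does not improve the base, even with linearly many states and a concave return. Polynomial cost is achievable with order $d/\log d$ rounds, and in the worst case not with fewer.

The lower bounds also apply to supervisors that do not know the model. The upper bounds use the model, require an exactly optimal agent, and ignore the cost of computing $\omega(P,j)$ and the decision tree. We have not optimized their polynomial factors. Finding revealing configurations efficiently from data is left open.

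## A Proofs and Derivations

### A.1 Results on the Identification Rules

**Proof of Theorem 3.1.** We show that $P\subseteq I^*\subseteq P\cup U$ throughout. An index moved to $P$ has a nonzero coordinate, so it lies in $I^*$. Suppose that $j\in I^*$, and let $\theta^P$ be $\theta$ with its coordinates outside $P$ set to zero. Then
$$J_\omega(\theta)=V_\omega(I^*)\ge V_\omega(P\cup\{j\})\ge V_\omega(P)+\Delta\ge J_\omega(\theta^P)+\Delta.\tag{3}$$
So $\theta-\theta^P$, which is supported in $U$, is nonzero, and no index is deleted at this step. After $d$ steps $U$ is empty, and $P=I^*$.

A *node* is a sequence of decisions of the rule. Let $\mathcal I_x$ be the set of candidates whose run passes through node $x$. These sets are disjoint at each depth, and have at most one element at depth $d$.

Round $\ell$ starts at a node $x$ with $|\mathcal I_x|\le N^{1-(\ell-1)/r}$. Call a node $x'$ in the subtree rooted at $x$ *heavy* if $|\mathcal I_{x'}|>N^{1-\ell/r}$. Heavy nodes have depth less than $d$, and there are at most $N^{1/r}$ of them at each depth. Query the configurations of all heavy nodes, and follow the answers from $x$ to the first node that is not heavy. After round $r$, at most one candidate remains, and it is $I^*$. ∎

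**Proof of Theorem 3.2.** Draw the $\tau_t$ independently and uniformly from $(0,\Delta/L)$. If $j\in I^*$, then (3) and the Lipschitz condition give $\max_{i\in U}|\theta_i|\ge\Delta/L$. So the exact rule remains correct with these thresholds.

Define the sets $\mathcal I_x$ by the exact rule, and run the batched procedure with an estimate $\hat\theta$ in place of $\theta$. The bound on the number of configurations holds whichever path is followed. Put $\zeta=\Delta/(16d^2L)$.

The node visited at step $t$ of the exact run of $I^*$ depends only on $\tau_1,\dots,\tau_{t-1}$. The probability that $\tau_t$ lies within $\zeta$ of one of the $d$ values $|\theta_i|$ at that node is at most $2d\zeta L/\Delta=1/(8d)$.

Let $\hat\theta$ maximize the likelihood of $m$ fresh demonstrations over the at most $N$ vectors $\theta(I,\omega)$, $I\in\mathcal I$. Let $\theta'$ be one of these vectors, and put $\delta=\theta'-\theta$ and $\bar\theta=(\theta+\theta')/2$. Then
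$$\mathbb E_{a\sim\pi_\theta(\cdot|s)}\sqrt{\frac{\pi_{\theta'}(a|s)}{\pi_\theta(a|s)}}=e^{-B_s},$$
where
$$B_s=\frac{A(\theta,s)+A(\theta',s)}2-A(\bar\theta,s)=\frac18\int_{-1}^1(1-|z|)\,\delta^\top\nabla^2A(\bar\theta+z\delta/2,s)\,\delta\,dz.$$
Thus $0\le B_s\le\sigma^2\|\delta\|_2^2/8$ and $\mathbb E_sB_s\ge\lambda\|\delta\|_2^2/8$. Since $1-e^{-z}\ge z/(1+z)$ for $z\ge0$, whenever $\|\delta\|_2\ge\zeta$ we have
$$1-\mathbb E_se^{-B_s}\ge\frac{\lambda\|\delta\|_2^2}{8+\sigma^2\|\delta\|_2^2}\ge\frac{\lambda}{\sigma^2+8/\zeta^2}.$$
By Markov's inequality, such a $\theta'$ has likelihood at least that of $\theta$ with probability at most $(\mathbb E_se^{-B_s})^m\le1/(8dN)$. Hence $\|\hat\theta-\theta\|_2<\zeta$ except with probability $1/(8d)$.

Regard the sample of each node as drawn in advance, and take a union bound over the $d$ nodes of the exact run. With probability at least $3/4$, every comparison at those nodes has its exact outcome, and the procedure returns $I^*$. ∎

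**Proof of Proposition 3.3.** Let $k=\lceil d/2\rceil$. Each configuration is a point mass on one state. The reward is $-(a-1)^2$, and the policy has unit variance. There are two kinds of states:

- $(\times,S)$ for $|S|\ge k$, with mean action $\prod_{i\in S}\theta_i$. The optimal mean of agent $I$ is 1 if $S\subseteq I$, and 0 otherwise.
- $(+,S)$ for $|S|>d-k$, with mean action $\sum_{i\in S}\theta_i$. The optimal mean is 1 if $S\cap I\ne\emptyset$, and 0 otherwise.

Let $I\ne I'$ with $|I'|\le|I|$. If $|I|\ge k$, the state $(\times,I)$ separates them. Otherwise $(+,[d]\setminus I')$ does.

The rest is the usual singleton argument (Angluin 1988). If $|I^*|=k$, every sum state has optimal mean 1, and every product state other than $(\times,I^*)$ has optimal mean 0. Fix the supervisor's randomness and the action noise, and run the supervisor with mean 1 in all sum states and 0 in all product states. Suppose it uses at most $D$ configurations. Its run on $I^*$ is the same unless $(\times,I^*)$ is among them, so it is correct on at most $D+1$ sets of size $k$. Averaging gives $D+1\ge\frac34\binom dk$. ∎

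### A.2 Results on Chains

We use the following classical fact, which goes back to Jacobi (see Ben-Tal and Teboulle 1990).

**Fact A.1.** Let $Z$ have $p$ columns, full column rank and rows $Z_e$, and let $w$ be positive. The minimizer of $\sum_ew_e(Z_ez-f_e)^2$ is a convex combination of the vectors $Z_B^{-1}f_B$, where $B$ ranges over the sets of $p$ rows with $\det Z_B\ne0$. The coefficient of $B$ is proportional to $(\det Z_B)^2\prod_{e\in B}w_e$.

**Proof of Lemma 4.1.** Fix $P$ and $j\notin P$, and put $\Delta_0=(KM)^{-2}$. We first find a distribution $\omega_0$ and a vector $\theta^\circ\in\Theta_{P\cup\{j\}}\cap\{0,1\}^d$ such that $\mathcal E_{\omega_0}(\theta^\circ)=0$ and $\mathcal E_{\omega_0}\ge\Delta_0$ on $\Theta_P$.

If $j$ is $b_t$, take the point mass on $(t,*)$, and let $\theta^\circ$ be the $j$-th unit vector.

If $j$ is $h_{t,i}$, let $T_l$ be the set of switches of block $l$ that lie in $P\cup\{j\}$. Let $\omega_0$ be uniform on the states $(l,e)$ with $e\in R_{T_l}$. Let $\theta^\circ$ have $b_l=0$ and $h_l=\mathbf 1_{T_l}$ for all $l$. Its loss is zero. For $\theta\in\Theta_P$, let $E_l$ be the sum of the absolute residuals of these states in block $l$. By (1),
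$$|u_l-u_{l-1}|\le KE_l,\qquad |h_{t,i}-u_{t-1}|\le KE_t.$$
Since $u_0=1$ and $h_{t,i}=0$, we get $\sum_lE_l\ge1/K$. Cauchy–Schwarz then gives $\mathcal E_{\omega_0}(\theta)\ge\Delta_0$.

In both cases, let $\omega=(1-\alpha)\omega_0+\alpha\cdot\mathrm{Unif}$, with $\alpha=\Delta_0/(16d^2)$. Every residual of $\theta^\circ$ is at most $k+2\le2d$ in absolute value, so $\mathcal E_\omega(\theta^\circ)\le\Delta_0/4$. On $\Theta_P$ we have $\mathcal E_\omega\ge3\Delta_0/4$. This gives the gap $\Delta_0/2$.

For the Fisher matrix, put $b_0=0$. Then $\theta^\top\phi(t,*)=-b_t$ and $\theta^\top\phi(t,e)=e(-b_{t-1},h_t,-b_t)$. By (1) with $T=[k]$,
$$\|h_t\|_\infty\le|b_{t-1}|+K\sum_e|\theta^\top\phi(t,e)|.$$
Hence $\|\theta\|_\infty\le K\sum_s|\theta^\top\phi(s)|$, and $\|\theta\|_2^2\le dK^2M^2\,\mathbb E_{\rm Unif}(\theta^\top\phi)^2$. We may therefore take $\lambda=\alpha/(dK^2M^2)$. ∎

**Proof of Lemma 4.2.** In Steps 1–3 we fix a configuration $\omega$.

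*Step 1: gains for nonnegative weights.* Add $\delta>0$ to the weights $\omega(t,e)$ of block $t$. By Fact A.1, the minimizers in Definition 4.1 stay bounded as $\delta\to0$. Along a subsequence they converge, for all $T\in\mathcal T$, to minimizers for the original weights. The limiting gains $g_{t,T}$ satisfy (2) and do not depend on $X$. By homogeneity, for every $u$,
$$\min_{v,\ \operatorname{supp}h\subseteq T}\ \sum_e\omega(t,e)\,e(u,h,v)^2=c_{t,T}\,u^2\tag{4}$$
for some $c_{t,T}\ge0$, and the minimum is attained with $v=g_{t,T}\,u$.

*Step 2: attenuation.* Let $F_t(v)$ be the least contribution of blocks $1,\dots,t$ to the loss, over $\theta\in\Theta_{I_X}$ with $u_t=v$. It depends on $X$ only through $T_1,\dots,T_t$. It is a nonnegative polynomial in $v$ of degree at most two. The coefficient of $v^2$ is at most 1, as we see by holding the other variables fixed.

We claim that $F_t$ has a minimizer $v_t$ with
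$$|v_t|\le\prod_{l\le t}|g_{l,T_l}|.$$
Adding a nonnegative multiple of $v^2$ to a nonnegative quadratic with minimizer $v^*$ leaves a minimizer between $0$ and $v^*$. So, for $t\ge2$, the function $F_{t-1}(u)+c_{t,T_t}u^2$ has a minimizer $u$ with $|u|\le|v_{t-1}|$. For $t=1$, take $u=u_0=1$. By (4), $g_{t,T_t}u$ minimizes $F_t(v)-\omega(t,*)v^2$. Adding back $\omega(t,*)v^2$ proves the claim by induction. Therefore
$$F_t(0)-\min F_t\le\prod_{l\le t}g_{l,T_l}^2.$$

*Step 3: a reference law.* Choose $\theta^{(t)}$ attaining $F_t(0)$, with $u_l=0$ for $l\ge t$ and $h_l=0$ for $l>t$, as a function of $\omega$ and $T_1,\dots,T_t$ only. It lies in $\Theta_{I_X}$ because the agent controls every $b_l$. All its residuals after block $t$ vanish, so $\mathcal E_\omega(\theta^{(t)})=F_t(0)$. The agent's optimum $\theta_X$ has loss at least $\min F_t$.

Let $Q_{\omega,t}$ and $P_\omega$ be the laws of a demonstration under $\theta^{(t)}$ and $\theta_X$. The residual of $\theta_X$ is orthogonal in $L^2(\omega)$ to the features in $I_X$. Hence
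$$\mathrm{KL}(Q_{\omega,t}\|P_\omega)=\tfrac12\mathbb E_\omega\big(\phi^\top(\theta^{(t)}-\theta_X)\big)^2=\tfrac12\big(\mathcal E_\omega(\theta^{(t)})-\mathcal E_\omega(\theta_X)\big)\le\tfrac12\prod_{l\le t}g_{l,T_l}^2.\tag{5}$$

*Step 4: rounds.* We disclose the blocks in stages, as is customary in parallel lower bounds (Nemirovski 1994). Let $D$ be the budget of demonstrations, and put $\beta=\lfloor(n-1)/r\rfloor\ge n/r-1$. We show that $D\ge\rho^{-\beta}/4$. If $\beta=0$, this holds because at least one demonstration is needed.

Otherwise, draw $X$ uniformly from $\mathcal T^n$. Consider an ideal process in which the demonstrations of round $\ell$ are drawn from $Q_{\omega,\ell\beta}$ instead of $P_\omega$. In this process, the requests of round $\ell$ are independent of $(T_l)_{l>(\ell-1)\beta}$. Condition on the past and on the earlier sets $T_l$, and bound the earlier gains by 1. By (2) and (5), each request then contributes an expected divergence of at most $\rho^\beta/2$.

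By the chain rule, the divergence of the ideal joint law of $X$ and the transcript from the real one is at most $D\rho^\beta/2$. Since $r\beta<n$, the ideal transcript is independent of $T_n$, so the ideal probability of guessing $T_n$ is at most $1/2$. The real probability is at least $3/4$. Pinsker's inequality gives $1/4\le\sqrt{D\rho^\beta/4}$, as required. ∎

### A.3 Results on Relays

**Proof of Lemma 4.3.** Take $R_\emptyset=\{u-v-\sum_lh_l\}$, and $R_T=\{u-h_i,\ h_i-v:i\in T\}$ for $T\ne\emptyset$. These forms vanish at $(1,\mathbf 1_T,1)$, and (1) holds with $K=1$ by the triangle inequality.

Let $p$, $\alpha_i$ and $q_i$ be the weights of the three kinds of forms, and put $Q=\sum_iq_i$. For $T=\{i\}$, the objective is, up to a constant,
$$p(1-v-h_i)^2+\alpha_i(1-h_i)^2+q_i(h_i-v)^2+(Q-q_i)v^2.$$
Its normal equations are
$$\begin{pmatrix}p+\alpha_i+q_i&p-q_i\\p-q_i&p+Q\end{pmatrix}\begin{pmatrix}h_i\\v\end{pmatrix}=\begin{pmatrix}p+\alpha_i\\p\end{pmatrix}.$$
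Solving them gives
$$0\le g_{\{i\}}=\frac{q_i(2p+\alpha_i)}{p(3q_i+Q)+\alpha_iQ+q_i(Q-q_i)}\le\sqrt{\frac{q_i}Q},$$
because $3q_i+Q\ge2\sqrt{q_iQ}$ and $Q\ge\sqrt{q_iQ}$. Hence $\sum_ig_{\{i\}}^2\le1$. ∎

**Proof of Lemma 4.4.** Put $z_T=(\mathbf 1_T,1)\in\mathbb R^{k+1}$. For each $T$, we choose $|T|+1$ vectors $a\in z_T^\perp$ and let $R_T$ consist of the forms
$$e_a(u,h,v)=a^\top(h,v)+\kappa(v-u),$$
where $\kappa\in(0,1/2]$ is fixed last. These forms vanish at $(1,\mathbf 1_T,1)$. Let $R$ be the disjoint union of the $R_T$.

*Step 1: choosing the vectors.* For a set $B\subseteq R$ of $|T|+1$ forms, let $Y_{T,B}$ be the square matrix whose rows are their vectors $a$, restricted to the coordinates of $T$ and of $v$. We require, for every $T$:

- (G1) The rows of $Y_{T,R_T}$ affinely span the hyperplane orthogonal to the restriction of $z_T$.
- (G2) $Y_{T,B}$ is nonsingular for every $B\ne R_T$.

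Each requirement says that some polynomial in the vectors does not vanish. There are finitely many requirements, so it suffices to satisfy each one separately. This is clear for (G1).

For (G2), the restriction of a vector from $R_{T'}$ ranges over the whole space if $T'\not\subseteq T$. If $T'\subseteq T$, it ranges over the hyperplane orthogonal to $z_{T'}$, and distinct sets $T'$ give distinct hyperplanes. If all rows of $B$ ranged over the same hyperplane, we would have $B\subseteq R_{T'}$ for some $T'\subseteq T$. Counting would then give $B=R_T$.

So either some row ranges over the whole space, or two rows range over distinct hyperplanes. In the first case, choose independent rows greedily and leave that row for last. In the second, put the two rows first and last, choose the first outside the last hyperplane, and continue greedily. The first $|T|$ rows then span a hyperplane different from the last one, so the last row can complete a basis.

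Fix vectors satisfying (G1) and (G2), all scaled by a common factor so that $\|a\|_\infty\le1/2$. The constants below depend only on these vectors.

*Step 2: basic solutions.* With $u=1$ and $\operatorname{supp}h\subseteq T$, the forms in $B$ vanish exactly when $Z_{T,B}\,(h_T,v)=\kappa\mathbf 1$. Here $Z_{T,B}$ is $Y_{T,B}$ with $\kappa$ added to each entry of the $v$-column.

If $B\ne R_T$ and $\kappa$ is small, (G2) shows that $|\det Z_{T,B}|$ is bounded below by a positive constant, and that the solution has $|v|=O(\kappa)$.

If $B=R_T$, then $Y_{T,B}$ is singular, so $|\det Z_{T,B}|=O(\kappa)$. Nevertheless $Z_{T,B}$ is invertible. Indeed, by (G1) some vector $f$ satisfies $f^\top Y_{T,B}=0$ and $f^\top\mathbf 1=1$. If $Z_{T,B}z=0$, multiplying by $f^\top$ shows that the $v$-coordinate of $z$ is zero. Then $Y_{T,B}z=0$, so $z$ is a multiple of $z_T$, and hence $z=0$.

The solution for $B=R_T$ is therefore $z_T$, which has $v=1$. Invertibility also gives (1), with a finite $K$ depending on $\kappa$.

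*Step 3: gains.* By Fact A.1, $g_T(w)$ is a convex combination of the value 1, coming from $B=R_T$, and of values of size $O(\kappa)$. So $|g_T(w)|\le1$ when $\kappa$ is small.

For $0\le l\le k$, let $B_l$ consist of $l+1$ forms of largest weight. If $R_T\ne B_{|T|}$, the coefficient of $R_T$ in the convex combination is at most
$$\frac{(\det Z_{T,R_T})^2\prod_{e\in R_T}w_e}{(\det Z_{T,B_{|T|}})^2\prod_{e\in B_{|T|}}w_e}=O(\kappa^2).$$
In that case $|g_T(w)|=O(\kappa)$, uniformly in $w$. The equality $R_T=B_{|T|}$ holds for at most one $T$ of each size. Thus
$$\sum_Tg_T(w)^2\le k+1+O(\kappa^2)\le k+2$$
once $\kappa$ is small enough. ∎

**Proof of Theorem 4.1.** Choose $k\ge2$ with $2^k/(k+2)\ge(2-\varepsilon)^{k+1}$, and chain $n=d/(k+1)$ copies of the relay of Lemma 4.4. Both $K$ and $|R|$ depend only on $\varepsilon$, so Lemma 4.1 gives the bounds on $\Delta$ and $\lambda$. With $\rho=(k+2)2^{-k}$, Lemma 4.2 gives the lower bound
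$$\tfrac14\rho^{\,1-n/r}\ge\tfrac\rho4\,(2-\varepsilon)^{d/r}.\qquad∎$$

**Proof of Theorem 4.2.** Chain $n$ copies of the relay of Lemma 4.3, and apply Lemmas 4.1 and 4.2 with $K=1$, $M=2d$ and $\rho=1/k$. ∎

### A.4 Results on Exact Observations

**Proof of Theorem 5.1.** A state is a vector $(y,x_1,\dots,x_d)$, with features $\phi=x$ and target $y$. The configurations are the sets $S\subseteq[d]$. Put $\eta=1/(2d)$. In configuration $S$, draw independent symmetric variables $\xi_0,\dots,\xi_d$, with $\xi_i=\pm1$ for $i\in S\cup\{0\}$ and $\xi_i=\pm\eta$ otherwise. Set
$$y=z_0=\xi_0,\qquad x_i=z_{i-1}+\xi_i,\qquad z_i=\begin{cases}\xi_i,&i\in S,\\x_i,&i\notin S.\end{cases}$$
Thus $x_i=\xi_l+\xi_{l+1}+\dots+\xi_i$, where $l$ is the largest element of $S\cup\{0\}$ below $i$. In particular, $|x_i|\le3$.

*Step 1: conditioning.* Write $x=W(\xi_1,\dots,\xi_d)^\top+w\,\xi_0$, where $W$ is unit lower triangular and $w$ is a fixed vector. The identities $\xi_i=x_i-z_{i-1}$ and $z_i=x_i-\mathbf 1\{i\in S\}z_{i-1}$ show that $W^{-1}$ has entries in $\{0,\pm1\}$. So $\|W^{-1}\|_2\le d$, and in every configuration
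$$\mathbb E\,xx^\top\succeq\eta^2WW^\top\succeq\mathrm{Id}/(4d^4).$$

*Step 2: revealability.* Let $P=\{s_1<\dots<s_p\}$ and $j\notin P$. Put $s_0=0$ and use the configuration $S=P$.

The variable $f=\sum_{l=0}^p(-1)^l\xi_{s_l}$ is orthogonal to every $x_i$ with $i\in P$. Also $\mathbb E[fy]=1$ and $\mathbb Ef^2=p+1\le d$. By Cauchy–Schwarz, the loss is at least $1/d$ on $\Theta_P$.

Let $q$ be the number of elements of $P$ below $j$. The predictor
$$\sum_{l=1}^q(-1)^{l-1}x_{s_l}+(-1)^qx_j$$
telescopes to $y$ plus a signed sum of distinct variables $\xi_i$ with $i\notin P\cup\{0\}$. Its loss is at most $d\eta^2=1/(4d)$. The gap is therefore at least $3/(4d)$.

*Step 3: blocking.* Let $I\ne S$, and let $i$ be the first index at which they differ. We claim that
$$\theta(I,S)=\theta(I\cap[i],S).\tag{6}$$
Let $\chi$ be the residual of $y$ after regression on the features in $I\cap[i]$. It suffices to show that $\chi$ is orthogonal to $x_l$ for every $l>i$.

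If $i\in S\setminus I$, then $\chi\in\operatorname{span}(\xi_0,\dots,\xi_{i-1})$, while $x_l\in\operatorname{span}(\xi_i,\dots,\xi_d)$.

If $i\in I\setminus S$, then $\chi\in\operatorname{span}(\xi_0,\dots,\xi_i)$ and $\chi\perp x_i$, while $x_l\in\operatorname{span}(x_i,\xi_{i+1},\dots,\xi_d)$.

In both cases $\chi\perp x_l$, which proves (6).

*Step 4: counting.* What remains is the familiar task of guessing a string from its first wrong position. Against a deterministic supervisor, decide whether $t\in I^*$ so as to disagree with its $t$-th configuration. By (6), the first $d-1$ answers do not depend on whether $d\in I^*$. So $d$ configurations are needed.

Now consider a randomized $r$-round supervisor, and make it stop within its budget $D$ on every transcript. Draw $I^*$ uniformly, and put $\beta=\lfloor(d-1)/r\rfloor$. In an ideal process, answer a configuration $S$ of round $\ell$ with $\theta(I^*\cap[\ell\beta],S)$.

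In this process, the configurations of round $\ell$ are independent of $I^*\setminus[(\ell-1)\beta]$. Each therefore agrees with $I^*$ on all of $[\ell\beta]$ with probability at most $2^{-\beta}$. If none does, (6) shows that the real and ideal runs coincide.

The ideal run is independent of whether $d\in I^*$, so it is correct with probability at most $1/2$. Hence $3/4\le1/2+D\,2^{-\beta}$, and $D\ge2^\beta/4\ge2^{d/r}/8$. ∎
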